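# A Short Proof of the Generalization Bounds for the Tilted Empirical Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The tilted empirical risk (TER) replaces the average training loss by a log-sum-exponential. Aminian et al. (2025) proved that, under negative tilt and a bounded $(1+\epsilon)$-th moment of the loss, the TER approximates the population risk uniformly over a finite class at rate $O(n^{-\epsilon/(1+\epsilon)})$. We give a short proof of their theorem that uses only calculus and the inequalities of Jensen and Markov. The idea is to bound the TER, sample by sample, in terms of two products of independent factors. The resulting bound is smaller than the original one and holds for every sample size. The same products also give the information-theoretic bound and the bounds under distribution shift.

## 1 Introduction

An average of heavy-tailed losses can be dominated by a single observation. The TER of Li et al. (2021; 2023) limits the influence of such observations when its tilt is negative. Aminian et al. (2025), cited below as [A25], supplied generalization guarantees for it. Their main result [A25, Theorem 3.5] is a two-sided uniform bound on the gap between the population risk and the TER.

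Their proof passes through the tilted population risk. It estimates the bias of that quantity, bounds the variance of the exponentiated loss, and applies Bernstein's inequality. It then linearizes a logarithm once for each tail, and solves a quadratic inequality in $\sqrt n$ to keep the argument of the logarithm away from zero. We replace these steps by one deterministic lemma, which lets us compare the TER directly with the population risk. The paper contains the following results.

- In Section 3.1, we prove the main theorem of [A25] with its square-root term deleted and its other constants unchanged. The complete proof is in Appendix A.1.
- In Section 3.2, we deduce from the same lemma a single information-theoretic bound that implies all three cases of [A25, Theorem 3.11].
- In Section 4, we extend both arguments to distribution shift.

In each setting we obtain a bound valid for all $n\ge1$. Removing the sample-size condition is listed as future work in [A25, Section 9].

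## 2 Preliminaries

**Notations:** We fix $\gamma<0$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and write
$$t:=|\gamma|,\qquad p:=1+\epsilon .$$
For $u\ge0$, we use the elementary inequalities $1-u\le e^{-u}\le 1-u+u^2/2$ and $\min(u,u^2)\le u^p$.

**Information measures:** Mutual information is $I(H;S):=\mathrm{KL}(P_{H,S}\|P_H\otimes P_S)$, in nats. As in [A25], total variation is normalized as $\mathbb{TV}(P,Q):=\int|\mathrm dP-\mathrm dQ|$.

### 2.1 Problem Formulation

The training set $S=(Z_1,\dots,Z_n)$ consists of independent draws from a distribution $\mu$ on $\mathcal Z$. Hypotheses $h\in\mathcal H$ are evaluated by a measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,\infty)$. A learning algorithm is a Markov kernel $P_{H|S}$. For finite $\mathcal H$, we put
$$B(\delta):=\log\mathrm{card}(\mathcal H)+\log(2/\delta).$$

### 2.2 Risk Functions

The population risk and the TER are
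$$\mathrm R(h,\mu):=\mathbb E_\mu[\ell(h,Z)],\qquad \widehat{\mathrm R}_\gamma(h,S):=\frac1\gamma\log\Big(\frac1n\sum_{i=1}^n e^{\gamma\ell(h,Z_i)}\Big).$$
The *tilted generalization error* is $\mathrm{gen}_\gamma(h,S):=\mathrm R(h,\mu)-\widehat{\mathrm R}_\gamma(h,S)$. Its mean under $P_{H,S}$ is denoted by $\overline{\mathrm{gen}}_\gamma(H,S)$.

It is convenient to rescale by $t$. For a given $h$, set
$$X_i:=t\,\ell(h,Z_i),\quad T:=t\,\widehat{\mathrm R}_\gamma(h,S),\quad m:=t\,\mathrm R(h,\mu),\quad v:=t^p\,\mathbb E_\mu[\ell^p(h,Z)].$$
Then $e^{-T}=\frac1n\sum_i e^{-X_i}$ and $t\,\mathrm{gen}_\gamma(h,S)=m-T$.

## 3 Generalization Bounds for Unbounded Loss Functions

Both bounds in this section rest on the next lemma. Proofs are in Appendix A.

**Lemma 3.1 (Product bounds).** *If $X_1,\dots,X_n\ge0$ and $e^{-T}=\frac1n\sum_i e^{-X_i}$, then*
$$(1+T)^n\le\prod_{i=1}^n(1+X_i),\qquad e^{-nT}\le\prod_{i=1}^n(1-X_i+X_i^p).\tag{1}$$
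*In particular, if the $X_i$ are i.i.d. with mean $m$ and $p$-th moment $v<\infty$, then*
$$\mathbb E[(1+T)^n]\le(1+m)^n,\qquad \mathbb E[e^{-nT}]\le e^{n(v-m)}.\tag{2}$$

The first inequality handles the tail for which [A25] needs a condition on $n$. It is Jensen's inequality for the convex function $w\mapsto\log(1-\log w)$.

### 3.1 Uniform Bounds

**Assumption 3.2 (Uniform moment bound).** For some $\kappa_u>0$, every $h\in\mathcal H$ satisfies $\mathbb E_\mu[\ell^p(h,Z)]\le\kappa_u^p$.

Markov's inequality turns (2) into bounds on both tails.

**Proposition 3.3.** *Let $\mathcal H$ be finite and let Assumption 3.2 hold. For every $n\ge1$, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*
$$-\frac{1+t\kappa_u}{t}\big(e^{B(\delta)/n}-1\big)\le\mathrm{gen}_\gamma(h,S)\le\frac{B(\delta)}{nt}+t^\epsilon\kappa_u^p.\tag{3}$$

The main theorem is a relaxation of (3).

**Theorem 3.4.** *Let $\mathcal H$ be finite, let Assumption 3.2 hold, and let $\zeta\in(0,1)$. Suppose that at least one of the following holds:*

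$$\text{(i) } n\ge B(\delta)/\zeta,\qquad \text{(ii) } \zeta=1-e^{-B(\delta)},\qquad \text{(iii) } n\ge 2B(\delta).$$

*Then, with probability at least $1-\delta$,*
$$\sup_{h\in\mathcal H}|\mathrm{gen}_\gamma(h,S)|\le\frac{4\exp(|\gamma|\kappa_u)B(\delta)}{3n|\gamma|(1-\zeta)}+|\gamma|^\epsilon\kappa_u^{1+\epsilon}.\tag{4}$$

**Comparison with [A25, Theorem 3.5]:** The bound there is the right side of (4) plus the positive term
$$\frac{2e^{t\kappa_u}}{(1-\zeta)t}\sqrt{\frac{2^\epsilon t^p\kappa_u^pB(\delta)}{n}},$$
and it is asserted for
$$n\ge\frac{(4t^p\kappa_u^p+8\zeta/3)\,e^{2t\kappa_u}}{\zeta^2}\,\log(2/\delta).\tag{5}$$
The role of $\zeta$ in that statement can be read in three ways.

- As worded, the theorem inherits from [A25, Proposition 3.4] the claim that a suitable $\zeta$ *exists*. Case (ii) proves this, for every $n$.
- The proof in [A25] allows *any* $\zeta$, but its union bound needs (5) with $B(\delta)$ in place of $\log(2/\delta)$. That condition gives $n\ge 8B(\delta)/(3\zeta)$, so case (i) proves this version.
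- With $\zeta$ arbitrary and (5) unchanged, the statement is false for very large classes (Appendix A.3). By case (iii), it can fail only when $n<2B(\delta)$. In that range the bound exceeds $2e^{t\kappa_u}/(3t)>\kappa_u$, and hence exceeds every population risk in the class.

**Convergence rate:** Suppose $n\ge B(\delta)$, and choose $t=\kappa_u^{-1}(B(\delta)/n)^{1/p}$. Since $e^u-1\le 2u$ on $[0,1]$, inequality (3) gives
$$\sup_{h\in\mathcal H}|\mathrm{gen}_\gamma(h,S)|\le4\kappa_u\big(B(\delta)/n\big)^{\epsilon/(1+\epsilon)}.$$

### 3.2 Information-theoretic Bounds

Here $\mathcal H$ need not be finite, and the moments are averaged over the output of the algorithm.

**Assumption 3.5 (Averaged moment bound).** For some $\kappa_t>0$, both $\mathbb E_{P_H\otimes\mu}[\ell^p(H,Z)]$ and $\frac1n\sum_i\mathbb E_{P_{H,S}}[\ell^p(H,Z_i)]$ are at most $\kappa_t^p$.

This is [A25, Assumption 3.8] in the form used in the proofs there. Its printed statement has exponent $\epsilon$ in the joint moment, which is a misprint (see Appendix A.3). The subscript of $\kappa_t$ is only a label.

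**Theorem 3.6.** *Under Assumption 3.5, for every $n\ge1$,*
$$|\overline{\mathrm{gen}}_\gamma(H,S)|\le\frac{I(H;S)}{n|\gamma|}+|\gamma|^\epsilon\kappa_t^{1+\epsilon}.$$

**Comparison with [A25, Theorem 3.11]:** Put $a=(t\kappa_t)^p$, $\beta=I(H;S)/n$ and $\eta=\zeta e^{-t\kappa_t}$. The bound there is
$$\frac{e^{t\kappa_t}}{t(1-\zeta)}\,G+t^\epsilon\kappa_t^p,$$
where $G=\sqrt{2a\beta}$ in its cases (a) and (b), and $G=\beta+2^{\epsilon-1}a$ in its case (c). Case (a) requires $\eta\le2^{\epsilon-1}a$ and $\beta\le\eta^2/(2^\epsilon a)$. Case (b) requires $\beta\le2^{\epsilon-1}a$. Either requirement forces $\beta\le a$. Thus $\beta\le G$ in all three cases, and Theorem 3.6 implies each of them.

## 4 Robustness of TER

Now the training set $\hat S=(\hat Z_1,\dots,\hat Z_n)$ is drawn i.i.d. from a distribution $\tilde\mu$, while the population risk is still taken under $\mu$. Put $\tau:=\mathbb{TV}(\mu,\tilde\mu)/2$. The only new step is to replace the convex function behind Lemma 3.1 by a tangent line, which makes the factors in the first product bounded. Proofs are in Appendix B.

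**Uniform Approach:** A first moment under $\tilde\mu$ suffices.

**Theorem 4.1.** *Let $\mathcal H$ be finite, let Assumption 3.2 hold, and suppose that $\mathrm R(h,\tilde\mu)\le\kappa_s$ for all $h$. For every $n\ge1$, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*
$$-\frac{(1+2t\kappa_s)(e^{B(\delta)/n}-1)+\tau(2+t\kappa_s)}{t}\le\mathrm{gen}_\gamma(h,\hat S)\le\frac{B(\delta)}{nt}+t^\epsilon\kappa_u^p+\frac\tau t .$$

**Information-theoretic Approach:** Let $H$ be trained on $\hat S$.

**Theorem 4.2.** *Suppose that $\mathbb E_{P_H\otimes\mu}[\ell^p(H,Z)]\le\kappa_t^p$ and $\frac1n\sum_i\mathbb E[\ell^p(H,\hat Z_i)]\le\kappa_{st}^p$. For every $n\ge1$,*
$$|\overline{\mathrm{gen}}_\gamma(H,\hat S)|\le\frac{I(H;\hat S)}{nt}+t^\epsilon\max(\kappa_t,\kappa_{st})^p+\frac{2\tau}t .$$

Appendix B also checks that these bounds are no larger than those of [A25, Theorems 4.3 and 4.5].

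## 5 Related Works

**Tilted empirical risk:** The theorems reproved here are due to [A25]. The closest other analysis is that of Behnamnia et al. (2025), who use the same estimator for off-policy learning. Their Theorem 5.3 also relies on a variance bound and Bernstein's inequality, and its sample-size condition does include the size of the class.

**Product bounds for robust estimators:** Dominating the exponential of a sum by a product with known expectation is the method of Catoni (2012). Chen et al. (2020) adapt it to moments of order below two. The product $\prod_i(1+X_i)$ underlies the logarithmic smoothing estimator of Sakhi et al. (2024), whose deviation bounds have a form similar to (3). Comparing two generalized means through convexity is classical (Hardy et al., 1952, Chapter III). Our scalar bound (6) strengthens the inequality $e^{-x}\le1-x+x^p$, which [A25] takes from Lugosi and Neu (2023). Our contribution is the observation that the TER itself obeys (1), so that Catoni's method applies to it directly. We are not aware of an earlier use of (1) for the TER.

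**Generalization under unbounded losses:** The change of measure in Section 3.2 follows Russo and Zou (2020) and Xu and Raginsky (2017). Rodríguez-Gálvez et al. (2024) obtain finite-moment bounds by truncating the loss. Aminian (2026) and Eshima et al. (2026) prove one-sided exponential bounds for the linear empirical risk. Those bounds limit how far the empirical risk can fall below the population risk. The two-sided bound for the TER also needs the opposite tail.

## 6 Conclusion

Two pointwise inequalities suffice for the uniform and information-theoretic generalization bounds for the TER under negative tilt. The proof needs no variance estimate, no Bernstein inequality and no intermediate population quantity. It gives smaller bounds that hold at every sample size, and it extends to distribution shift.

## 7 Future Works

We have not revisited the tilted Gibbs posterior of [A25, Section 6], where (2) may also be useful. Positive tilt would need a different argument, since the first inequality in (1) has no analogue when the largest loss dominates the TER.

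## References

- Aminian, G. (2026). Generalization bounds under heavy-tailed losses. *AISTATS*. Cited as described by Eshima et al. (2026).
- [A25] Aminian, G., Asadi, A. R., Li, T., Beirami, A., Reinert, G., and Cohen, S. N. (2025). Generalization and robustness of the tilted empirical risk. *ICML*, PMLR 267:1419–1461. arXiv:2409.19431.
- Behnamnia, A., Aminian, G., Aghaei, A., Shi, C., Tan, V. Y. F., and Rabiee, H. R. (2025). Log-sum-exponential estimator for off-policy evaluation and learning. *ICML*. arXiv:2506.06873.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48(4):1148–1185.
- Chen, P., Jin, X., Li, X., and Xu, L. (2020). A generalized Catoni's M-estimator under finite $\alpha$-th moment assumption with $\alpha\in(1,2)$. arXiv:2010.05008.
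- Eshima, H., Esposito, A. R., and Paudice, A. (2026). A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization. arXiv:2610.21103.
- Hardy, G. H., Littlewood, J. E., and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.
- Li, T., Beirami, A., Sanjabi, M., and Smith, V. (2021). Tilted empirical risk minimization. *ICLR*. arXiv:2007.01162.
- Li, T., Beirami, A., Sanjabi, M., and Smith, V. (2023). On tilted losses in machine learning: theory and applications. *JMLR*, 24(142):1–79.
- Lugosi, G., and Neu, G. (2023). Online-to-PAC conversions: generalization bounds via regret analysis. Preprint.
- Rodríguez-Gálvez, B., Rivasplata, O., Thobaben, R., and Skoglund, M. (2024). A note on generalization bounds for losses with finite moments. arXiv:2403.16681.
- Russo, D., and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inf. Theory*, 66(1):302–323.
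- Sakhi, O., Aouali, I., Alquier, P., and Chopin, N. (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*. arXiv:2405.14335.
- Xu, A., and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

# Appendix

Throughout the appendix, $b:=B(\delta)/n$.

## A Proofs and Details of Section 3

### A.1 Uniform Bounds

**Proof of Lemma 3.1.** The function $\phi(w)=\log(1-\log w)$ is convex on $(0,1]$, because
$$\phi''(w)=\frac{-\log w}{w^2(1-\log w)^2}\ge0 .$$
Jensen's inequality at the points $e^{-X_i}$ gives $\log(1+T)\le\frac1n\sum_i\log(1+X_i)$. This is the first inequality in (1).

For the second, let $x\ge0$ and $y=1-e^{-x}\in[0,x]$. Then
$$e^{-y}\le1-y+\tfrac12y^2\le e^{-x}+\tfrac12x^2\le1-x+x^2.$$
Since also $e^{-y}\le1$, we obtain
$$e^{-y}\le1-x+\min(x,x^2)\le1-x+x^p.\tag{6}$$
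With $Y_i=1-e^{-X_i}$, we have $nT\ge n(1-e^{-T})=\sum_iY_i$. Hence $e^{-nT}\le\prod_ie^{-Y_i}$, and (6) completes the proof of (1).

Taking expectations and using $1-m+v\le e^{v-m}$ gives (2). ∎

**Proof of Proposition 3.3.** Fix $h$. By (2) and Markov's inequality, each of the events
$$\{1+T>e^b(1+m)\}\qquad\text{and}\qquad\{T<m-v-b\}$$
has probability at most $e^{-nb}=\delta/(2\,\mathrm{card}(\mathcal H))$. So with probability at least $1-\delta$, neither event occurs for any $h$, and then
$$-(1+m)(e^b-1)\le m-T\le b+v .$$
Substitute $v\le(t\kappa_u)^p$ and $m\le v^{1/p}\le t\kappa_u$, and divide by $t$. ∎

**Proof of Theorem 3.4.** Since $1+t\kappa_u\le e^{t\kappa_u}$, inequality (3) implies (4) as soon as
$$e^b-1\le\frac{4b}{3(1-\zeta)} .$$
In cases (i) and (ii) we have $e^{-b}\ge1-\zeta$, so $e^b-1\le be^b\le b/(1-\zeta)$. In case (iii) we have $b\le\frac12$, so convexity gives $e^b-1\le2(\sqrt e-1)b<\frac43b$. ∎

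### A.2 Information-theoretic Bounds

The Donsker–Varadhan inequality (Boucheron et al., 2013, Section 4.9) states that $\mathbb E_P[f]\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q[e^f]$ for probability measures $P,Q$ and every $P$-integrable $f$. In particular, for $P_{H,S}$-integrable $f$,
$$\mathbb E_S[e^{nf(h,S)}]\le1\ \text{ for $P_H$-a.e. } h\quad\Longrightarrow\quad\mathbb E[f(H,S)]\le I(H;S)/n .\tag{7}$$

**Proof of Theorem 3.6.** Put $a=(t\kappa_t)^p$ and $\beta=I(H;S)/n$, and evaluate $X_i,T,m,v$ at $h=H$. Jensen's inequality gives $0\le T\le\frac1n\sum_iX_i$, and hence $T^p\le\frac1n\sum_iX_i^p$. By Assumption 3.5, $\mathbb E[T^p]\le a$ and $\mathbb E[v]\le a$. In particular, $T$, $m$ and $v$ are integrable.

By (2), we may apply (7) to $f=m-v-T$ and to $f=\log(1+T)-m$. This gives
$$\mathbb E[m-T]\le\beta+a,\qquad \mathbb E[\log(1+T)-m]\le\beta .$$
Since $T-\log(1+T)\le\min(T,T^2)\le T^p$, the second inequality yields $\mathbb E[T-m]\le\beta+a$. Divide by $t$. ∎

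### A.3 Details on the Original Statements

These examples justify our reading of [A25]. They are not used in any proof.

**The sample-size condition:** Fix $t,\epsilon,\delta,\zeta$ and $\kappa_u=\kappa$, and fix any $n$ satisfying (5). Let $\mu$ be uniform on $\{1,\dots,N\}$, and let $\mathcal H$ consist of the $n$-element subsets. Set
$$\ell(h,z)=L\,\mathbf 1\{z\in h\},\qquad L=\kappa(N/n)^{1/p}.$$
Then Assumption 3.2 holds. Every sample is contained in some $h$, and for that $h$ we have $\widehat{\mathrm R}_\gamma(h,S)=L$. Hence $\sup_h|\mathrm{gen}_\gamma(h,S)|\ge L-\kappa$ for every $S$.

On the other hand, $B(\delta)\le n\log N+\log(2/\delta)$, so the bound of [A25, Theorem 3.5] is $O(\log N)$. For large $N$ it therefore fails with probability one. To make all moments above $p$ infinite as well, halve $L$ and add to every loss a common independent $V\ge0$ with $\|V\|_p=\kappa/2$ and no higher moment.

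**The exponent in the joint moment:** Take $t<1$ and add the empty set to the class above. Let the algorithm toss an independent coin with success probability $q=\kappa^pL^{-\epsilon}$. On success it outputs an $h$ containing the sample, and otherwise it outputs the empty set.

The printed form of [A25, Assumption 3.8] then holds with $\kappa_t=\kappa$, and $I(H;S)\le qn\log N\to0$ as $N\to\infty$. So case (a) or (b) of [A25, Theorem 3.11] eventually applies, and its bound tends to $t^\epsilon\kappa^p<\kappa^p$. However,
$$|\overline{\mathrm{gen}}_\gamma(H,S)|\ge q(L-\kappa)\ge\kappa^p-o(1).$$
Thus the theorem would be false with the printed exponent.

## B Proofs and Details of Section 4

Here $X_i$ and $T$ are computed from $\hat S$, while $m$ and $v$ still refer to $\mu$. If a function takes values in $[0,K]$, its means under $\mu$ and $\tilde\mu$ differ by at most $K\tau$.

Fix $h$. The factors $e^{-Y_i}$ in the proof of Lemma 3.1 lie in $[0,1]$. Changing measure before applying (6) therefore gives
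$$\mathbb E[e^{-nT}]\le(1-m+v+\tau)^n\le e^{n(v+\tau-m)}.\tag{8}$$

For the other tail, let $r\ge0$ and define
$$g_r(x):=(1+r)\exp\Big(\frac{1-e^{r-x}}{1+r}\Big),\qquad x\ge0 .$$
As a function of $w=e^{-x}$, $\log g_r$ is the tangent to $\phi$ at $e^{-r}$. Since it is affine in $w$, we have $g_r(T)^n=\prod_ig_r(X_i)$. Since it lies below $\phi$, we have $g_r(x)\le1+x$. Moreover, $e^u\le1+2u$ on $[0,1]$ gives $g_r(x)\le(1+r)e^{1/(1+r)}\le r+3$. Consequently,
$$\mathbb E[g_r(T)^n]\le(1+M(r))^n,\quad\text{where}\quad M(r):=\mathbb E[\min(X_1,r+2)]\le m+\tau(r+2).\tag{9}$$

**Proof of Theorem 4.1.** Put $s=t\kappa_s$, $c=e^b-1$ and $d=\tau(s+2)$. The function $M$ is continuous with values in $[0,s]$, so some $r\ge0$ solves $1+r=e^b(1+M(r))$. The function $g_r$ is increasing and $g_r(r)=1+r$. By (8), (9) and Markov's inequality,
$$m-v-\tau-b\le T\le r$$
holds with probability at least $1-2e^{-nb}$.

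It remains to bound $r$. Its defining equation gives $r+2\le e^b(s+2)$, so
$$M(r)-m\le\min\{s,(1+c)d\}\le d+cs .$$
The last step follows by considering $d\ge s$ and $d<s$ separately. Hence
$$r=M(r)+c\,(1+M(r))\le m+d+c\,(1+2s).$$
Take a union bound over $h$, use $v\le(t\kappa_u)^p$, and divide by $t$. ∎

**Proof of Theorem 4.2.** Put $\beta=I(H;\hat S)/n$. As in Appendix A.2, $\mathbb E[v]\le(t\kappa_t)^p$ and $\mathbb E[T^p]\le(t\kappa_{st})^p$. Apply (7) with (8), and then with (9) at $r=0$. This gives
$$\mathbb E[m-T]\le\beta+\tau+(t\kappa_t)^p,\qquad\mathbb E[1-e^{-T}-m]\le\beta+2\tau .$$
Now use $T-(1-e^{-T})\le\min(T,T^2)\le T^p$, and divide by $t$. ∎

**Comparison with [A25, Theorems 4.3 and 4.5]:** The shift term of [A25, Theorem 4.3] satisfies
$$\Delta:=\frac{\mathbb{TV}(\mu,\tilde\mu)}{t^2}\,\frac{e^{t\kappa_u}-e^{t\kappa_s}}{\kappa_u-\kappa_s}=\frac{2\tau}t\int_0^1e^{t(\lambda\kappa_u+(1-\lambda)\kappa_s)}\,\mathrm d\lambda\ge\frac{\tau(2+t\kappa_s)}t .$$
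Also, $1+2s\le\frac43(1+s+s^2/2)\le\frac43e^s$ for $s\ge0$. Under condition (i) or (ii) of Theorem 3.4 we have $e^b-1\le b/(1-\zeta)$, so Theorem 4.1 gives
$$\sup_{h\in\mathcal H}|\mathrm{gen}_\gamma(h,\hat S)|\le\frac{4e^{t\kappa_s}B(\delta)}{3nt(1-\zeta)}+t^\epsilon\kappa_u^p+\Delta .$$
This is the bound of [A25, Theorem 4.3] without its square-root term.

In [A25, Theorem 4.5], the shift term is at least $2\tau/t$ by the same integral formula, and the moment term is $t^\epsilon(\kappa_t^p+\kappa_{st}^p)$. We read its cases (a)–(c) as referring to the training data, that is, to $\kappa_{st}$ and $I(H;\hat S)$. The inequality $\beta\le G$ of Section 3.2 then shows that Theorem 4.2 implies it term by term.
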